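# The Capacity of the Infinite-Dimensional Split-Step Fiber Model Need Not Saturate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yousefi asserted that the capacity per sample of the split-step model of the optical fiber saturates in power when the number of samples is infinite. We give counterexamples within that model. If the fiber is lossless and dispersion is discretized by the three-point difference, the capacity is at least $(1-o(1))\log\log\mathrm{SNR}$. At fixed total dispersion, this holds uniformly in the nonlinearity and in the number $m$ of segments.

We also prove an upper bound for this example, assuming non-zero nonlinearity, noise distributed within each segment, $m\ge3$ and small dispersion per segment. With the nonlinearity and noise per segment fixed, it shows that the uniform lower bound is sharp, including its leading constant. It also shows that a cascade of fixed identical segments has bounded capacity exactly when $m$ is at least of order $\log\mathrm{SNR}$. Finally, arbitrarily close to any summable filter there is one with frequency-dependent loss whose capacity, for each fixed $m$, outgrows a prescribed function of order $o(\log\mathrm{SNR})$.

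## I. Introduction

At high power, the Kerr effect turns amplifier noise into random phases, and dispersion mixes these phases into the amplitudes. Yousefi [1] studied this mechanism in a periodic split-step model with $n$ samples and dispersion of arbitrary order. His Theorem 1 gives the capacity per sample as $\frac1{2n}\log\mathcal P$ for constant loss and $\frac1n\log\log\mathcal P$ for non-constant loss, up to a term bounded in both $n$ and the power $\mathcal P$. Letting $n\to\infty$, he concludes that the capacity saturates [1, Corollary 1].

We show that this conclusion, and the uniformity in $n$ behind it, can fail. Pulses that are far apart exchange little energy, so a long block holds many separately measurable energies. The achievable rate depends on how their spacing must grow with power.

Our main example is the *three-point model*. Its linear step is $\exp(j\tau(\mathsf S+\mathsf S^{-1}))$, where $\mathsf S$ is the cyclic shift and $\tau>0$ is the dispersion per segment. Let $\underline{\mathcal C}$ and $\overline{\mathcal C}$ be the lower and upper limits of the capacity per sample as $n\to\infty$. Put $B=m\tau$ and $\lambda=\log\mathrm{SNR}>0$, and define $\rho>0$ by
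$$B\rho e^{\rho}=\lambda. \tag{1}$$
For fixed $B$, we have $\rho=\log\log\mathrm{SNR}-\log\log\log\mathrm{SNR}+O(1)$. The normalized nonlinearity $\kappa\ge0$ and the number $L$ of noise injections per segment are defined in Section III.

**Theorem 1.** *Consider the three-point model.*

*(a) For all $m,L\ge1$, $\kappa\ge0$, $\tau>0$ and $\lambda\ge\max(14,1/B)$,*
$$\underline{\mathcal C}\ge\rho-18 .$$

*(b) If $m\ge3$, $L\ge2$, $\kappa>0$ and $\tau\le1/100$, then, with an absolute constant $c_0$,*
$$\overline{\mathcal C}\le\log\frac1\tau+\log\log\frac1\tau+c_0\tau e^{\rho}+c_0\log\Bigl(2+\frac1\kappa\Bigr).$$

The two bounds meet, to first order, at $\tau=e^{-\rho}$.

**Corollary 1.** *In the three-point model, fix $\kappa>0$ and $L\ge2$, restrict to $m\ge3$ and $\tau\le1/100$, and let $\mathrm{SNR}\to\infty$. Let $\mathcal C$ be either $\underline{\mathcal C}$ or $\overline{\mathcal C}$.*

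1. *For fixed $m$ and $\tau$,*
$$(1-o(1))\log\log\mathrm{SNR}\le\mathcal C\le O\Bigl(\frac{\log\mathrm{SNR}}{\log\log\mathrm{SNR}}\Bigr).$$
2. *For fixed total dispersion $B$,*
$$\inf_m\mathcal C=\log\log\mathrm{SNR}+O(\log\log\log\mathrm{SNR}).$$
3. *For fixed $\tau$ and $m=m(\mathrm{SNR})$, the capacity stays bounded if and only if $\log\mathrm{SNR}=O(m)$.*

The first statement disproves saturation in the generality claimed in [1]. The second determines the rate that can be guaranteed however the dispersion is divided among segments. The third says how long a fiber must be to hold the capacity down.

Saturation fails for many other filters as well.

**Theorem 2.** *In both statements, $m$, $L$ and $\kappa$ are arbitrary but fixed, and $\mathcal P\to\infty$.*

*(a) Let the linear step be $\exp(j\tau\sum_kh_k\mathsf S^k)$, with $h_{-k}=h_k^*$. If $\sum_k|h_k|e^{\nu|k|}<\infty$ for every $\nu$, then $\underline{\mathcal C}\to\infty$. If $h_k=0$ for $|k|>d$, where $d\ge1$, then $\underline{\mathcal C}\ge(1/d-o(1))\log\log\mathcal P$.*

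*(b) Let $0<f(\mathcal P)=o(\log\mathcal P)$. Every $\ell^1$-neighborhood of a summable filter contains a filter with non-constant loss, fully dispersive for all large $n$, for which $\underline{\mathcal C}/f(\mathcal P)\to\infty$. The filter does not depend on $m$, $L$ or $\kappa$.*

By Corollary 1 and Theorem 2(b), an arbitrarily small lossy perturbation can *increase* the order of growth at $n=\infty$. This reverses the ranking of the two loss models in [1].

The exactly quadratic dispersion law on the sampling band is a uniform limit of the laws in Theorem 2(a), but our results do not cover it. They also do not cover continuous time, and they do not contradict the formulas of [1] at fixed $n$. The constants are not optimized.

Section III describes the model. Section IV proves the lower bounds by modulating isolated pulses. Section V proves the upper bound. Its main ingredient is an inequality for the entropy that one segment creates, valid for every amplitude profile.

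## II. Notation and Preliminaries

Logarithms are natural, $j=\sqrt{-1}$, $x^+=\max(x,0)$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. Samples are indexed by $\mathbb Z_n$, and $\langle k\rangle$ is the cyclic distance from $k$ to $0$. For a vector $v$, the vector $\lfloor|v|\rfloor$ has entries $\lfloor|v_k|\rfloor$.

The symbol $c_0$ denotes an absolute constant, and $c$ denotes a non-negative number at most $c_0\log(2+1/\kappa)$. Both may change from line to line.

We use four standard facts. The first two follow from maximum entropy.

- **(F1)** An integer-valued $T$ has $H(T)\le\log(1+\mathsf E|T|)+2$.
- **(F2)** Let $\xi_1,\dots,\xi_q$ be independent and uniform on intervals of length $a$. If they can be estimated from $Y$ with average mean-square error at most $b^2$, then $I(\xi;Y)\ge q\log\bigl(a/(b\sqrt{2\pi e})\bigr)$.
- **(F3)** By Jensen's formula, the mean of $\log|\sum_{|k|\le N}a_k\zeta^k|$ over $|\zeta|=1$ is at least $\log|a_N|$.
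- **(F4)** For a non-zero polynomial $Q$ and i.i.d. uniform phases $\theta_k$, the Ronkin function $\alpha\mapsto\mathsf E\log|Q(e^{\alpha_1+j\theta_1},\dots,e^{\alpha_n+j\theta_n})|$ is finite and convex on $\mathbb R^n$ [9].

## III. The Split-Step Model

We use the modified split-step model of [1, Section III]. The input is $V^0=X\in\mathbb C^n$ and the output is $Y=V^m$. Segment $i$ consists of a noisy nonlinear step followed by a linear step:
$$U^i_k=(V^{i-1}_k+W^i_{kL})e^{j\Phi^i_k},\qquad
\Phi^i_k=\frac{\gamma\epsilon}{L}\sum_{l=1}^L|V^{i-1}_k+W^i_{kl}|^2,\qquad V^i=\mathsf RU^i .$$
Here $\gamma$ is the Kerr coefficient and $\epsilon$ is the segment length. The sequences $(W^i_{kl})_{l}$ are independent random walks with $\mathcal N_{\mathbb C}(0,\mathcal D/L)$ increments, independent of $X$.

The capacity per sample is
$$\mathcal C_n=\tfrac1n\sup\{I(X;Y):\mathsf E\|X\|^2\le n\mathcal P\}.$$
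Put $\mathrm{SNR}=\mathcal P/(m\mathcal D)$ and $\kappa=|\gamma|\epsilon\mathcal D$. We rescale the field so that $\mathcal D=1$, and hence $\mathcal P=me^\lambda$.

**Definition 1 (Filters).** A filter is a summable sequence $(r_k)_{k\in\mathbb Z}$. It acts by $\mathsf R=(r_{kl})=\sum_kr_k\mathsf S^k$, where $(\mathsf Sv)_k=v_{k-1}$. The loss is *non-constant* if $|\sum_kr_ke^{jk\omega}|$ depends on $\omega$. The matrix is *fully dispersive* if it has no zero entry.

Replacing $\partial_t^2$ by the three-point difference gives $\mathsf R=\exp(j\tau(\mathsf S+\mathsf S^{-1}))$, up to a global phase. Complex conjugation reverses the signs of $\tau$ and $\gamma$, so taking $\tau>0$ loses nothing. The dispersion law $\cos\omega$ is a power series, as allowed in [1]. The model also satisfies the full-dispersion hypothesis [1, Assumption 1], by the following lemma, proved in Appendix A.

**Lemma 1.** *In the three-point model with $\tau\le1/100$, we have $\sum_l|r_{kl}|\le2$ and $|r_{kl}|\ge\tau^p/(2\,p!)$, where $p=\langle k-l\rangle$.*

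Let $\mathbb D_i=\mathrm{diag}(e^{j\Phi^i_k})$ and $N^i=(W^i_{kL})_k$. Then
$$V^i=\mathbb M_iX+Z^i,\qquad\mathbb M_i=\mathsf R\mathbb D_i\cdots\mathsf R\mathbb D_1,\qquad Z^i=\mathsf R\mathbb D_i(Z^{i-1}+N^i), \tag{2}$$
with $Z^0=0$. If $\mathsf R$ is unitary, then $\|Z^i\|=\|Z^{i-1}+N^i\|$, and likewise for $V^i$. Since $N^i$ is independent of the past,
$$\mathsf E\|Z^i\|^2=in,\qquad\mathsf E\|V^i\|^2\le n(\mathcal P+i). \tag{3}$$

*Remark 1 (The limit $n\to\infty$).* We hold the filter and the noise per sample fixed. If the noise per sample decreases with $n$, as the normalization in [1] permits, the lower bounds still apply. They are proved at finite $n$, for every $\kappa$.

## IV. Proof of the Lower Bounds

A rough calculation for a single pulse explains the rate. A pulse of amplitude $\sqrt{\mathcal P}$ leaves an amplitude of order at most $\sqrt{\mathcal P}B^p/p!$ at distance $p$, whatever phases the nonlinearity inserts. This reaches the noise level when $p$ is of order $\log\mathcal P/\log\log\mathcal P$. The energy of the pulse carries about $\frac12\log\mathcal P$ nats, and the ratio is of order $\log\log\mathcal P$.

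For the proof, let $\mathsf R=\exp(j\tau\sum_kh_k\mathsf S^k)$ with $h_{-k}=h_k^*$, and put
$$\Lambda(\nu)=B\sum_k|h_k|e^{\nu|k|}.$$

**Lemma 2.** *For $\nu\ge0$, $i\le m$, every $l$ and every realization of the phases,*
$$\sum_ke^{2\nu\langle k-l\rangle}|(\mathbb M_i)_{kl}|^2\le e^{2\Lambda(\nu)}.$$

*Proof.* Let $\mathsf W=\mathrm{diag}_k(e^{\nu\langle k-l\rangle})$. Then $\|\mathsf W\mathsf S^k\mathsf W^{-1}\|\le e^{\nu|k|}$, so $\|\mathsf W\mathsf R\mathsf W^{-1}\|\le e^{\Lambda(\nu)/m}$. The matrices $\mathbb D_i$ are unitary and commute with $\mathsf W$. Hence $\|\mathsf W\mathbb M_i\mathsf W^{-1}\|\le e^{\Lambda(\nu)}$. Apply this matrix to the $l$th basis vector. ∎

**Lemma 3.** *Let $\lambda\ge14$, $\nu>0$, $\Lambda=\Lambda(\nu)<\infty$ and $s=\lceil(\lambda/2+2\Lambda)/\nu\rceil$. For $n\ge s$,*
$$\mathcal C_n\ge\frac{\lfloor n/s\rfloor}{n}\Bigl(\frac\lambda2-7\Bigr).$$

*Proof.* Put $q=\lfloor n/s\rfloor$ and $A^2=s\mathcal P$. At the positions $k_a=as$, $0\le a<q$, send independent amplitudes $\xi_a$ uniform on $[A/2,A]$. Send zero elsewhere. This input meets the power constraint.

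Assign each sample to a nearest pulse, and let $\Pi_a$ be the projection onto the cell of pulse $a$. The receiver estimates $\xi_a$ by $\|\Pi_aY\|$.

Let $\psi_a$ be column $k_a$ of $\mathbb M_m$, which is a unit vector. Put $d_{ab}=\langle k_a-k_b\rangle$ and $\delta=e^{2\Lambda-\nu s}\le e^{-\lambda/2}$. A sample outside cell $a$ is at distance at least $s/2$ from $k_a$. A sample inside it is at distance at least $d_{ab}/2$ from $k_b$. Lemma 2 therefore gives, for $b\ne a$,
$$\|\psi_a-\Pi_a\psi_a\|^2\le\delta,\qquad
\|\Pi_a\psi_b\|\le e^{\Lambda-\nu d_{ab}/2},\qquad
\sum_k|\psi_{a,k}\psi_{b,k}|\le e^{2\Lambda-\nu d_{ab}}.$$
The last bound uses Cauchy–Schwarz and $\langle k-k_a\rangle+\langle k-k_b\rangle\ge d_{ab}$.

The pulses are at least $s$ apart and $\nu s\ge7$. Summed over $b\ne a$, the last two bounds are thus at most $4\sqrt\delta$ and $4\delta$. Expanding the square,
$$\bigl|\,\|\Pi_a\mathbb M_mX\|^2-\xi_a^2\bigr|\le A^2(\delta+16\delta+8\delta).$$
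Since $\xi_a\ge A/2$, it follows that
$$\bigl|\,\|\Pi_aY\|-\xi_a\bigr|\le50A\delta+\|\Pi_aZ^m\|.$$
This holds for every realization, so the dependence of $\mathbb M_m$ on signal and noise does not matter.

By (3), the average of $\mathsf E\|\Pi_aZ^m\|^2$ over $a$ is $nm/q\le2A^2e^{-\lambda}$. The root-mean-square error is therefore at most $52Ae^{-\lambda/2}$. Apply (F2) and $\log(104\sqrt{2\pi e})<7$. ∎

### A. Proof of Theorems 1(a) and 2(a)

In the three-point model, take $\nu=\rho$. By (1), $\Lambda=2Be^\rho=2\lambda/\rho$, so
$$s\le\frac{\lambda}{2\rho}\Bigl(1+\frac8\rho+\frac{2\rho}\lambda\Bigr).$$
Lemma 3 and the inequality $(1-x)/(1+y)\ge1-x-y$ for $x,y\ge0$ give
$$\underline{\mathcal C}\ge\rho-8-\frac{14\rho+2\rho^2}{\lambda}.$$
As $B\ge1/\lambda$, we have $\rho\le2\log\lambda$. The last fraction is then less than $10$ for $\lambda\ge14$. This proves Theorem 1(a).

For any fixed $\nu$ with $\Lambda(\nu)<\infty$, Lemma 3 gives $\liminf_{\mathcal P\to\infty}\underline{\mathcal C}\ge\nu$. If $h_k=0$ for $|k|>d$, take $\nu=\frac1d\log(\lambda/\log\lambda)$. Then $\Lambda(\nu)=o(\lambda)$ and the rate is $(1-o(1))\nu$. This proves Theorem 2(a). ∎

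### B. Proof of Theorem 2(b)

Energy is no longer conserved. Instead, the receiver reads the edge of each pulse response, where one path dominates.

*The filter.* Approximate the given filter by non-zero taps on $|k|\le d_0$, with $d_0\ge1$. For $|k|>d_0$ put $r_k=e^{-w_{|k|}}$. Choose $w_{d_0+1}>0$ large enough to stay in the given neighborhood. For all $d>d_0$ require
$$w_{d+1}\ge dw_d+1,\qquad f(\mathcal P)\le\frac{\log\mathcal P}{d^2}\ \text{ whenever }\log\mathcal P\ge w_d. \tag{4}$$

For large $n$, each entry of $\mathsf R$ is either a sum of positive taps or close to a fixed non-zero tap. Hence $\mathsf R$ is fully dispersive. The autocorrelation of the filter at lag $2d$ is $e^{-2w_d}+O(e^{-w_{d+1}})$, which is non-zero for large $d$. Hence the loss is non-constant.

*The input.* Let $d$ be the largest index with $w_d\le(\log\mathcal P)/(4m)$. Then $d\to\infty$ with $\mathcal P$. Put $A=\min(\sqrt{\mathcal P},e^{w_{d+1}})$. Once $d\ge2m$,
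$$\log A\ge\frac{\log\mathcal P}{4m},\qquad mw_d\le\tfrac12\log A. \tag{5}$$
With $s=2md+1$, send independent $\xi_a$ uniform on $[0,A]$ at the positions $k_a=as$, $0\le a<\lfloor n/s\rfloor$.

*The rate.* Let $G=\max(1,\sum_k|r_k|)$. Form $\mathbb M'$ from $\mathbb M_m$ by deleting the taps with $|k|>d$ and keeping the same phases. The deleted taps have total modulus at most $4/A$. By telescoping, each entry of $(\mathbb M_m-\mathbb M')X$ has modulus at most $4mG^m$. Taking moduli in (2) and using Minkowski's inequality gives $(\mathsf E|Z^m_k|^2)^{1/2}\le mG^m$.

In $\mathbb M'$, the only path from a pulse to the position $k_a+md$ consists of $m$ jumps of length $d$ from $k_a$. Thus
$$|(\mathbb M'X)_{k_a+md}|=e^{-mw_d}\xi_a .$$
The estimate $e^{mw_d}|Y_{k_a+md}|$ has root-mean-square error at most $5mG^me^{mw_d}$. By (F2) and (5),
$$\underline{\mathcal C}\ge\frac{(\log\mathcal P)/(8m)-O(1)}{2md+1}.$$
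By (4), the ratio of this bound to $f(\mathcal P)$ is at least of order $d$. ∎

## V. Random Phase Model and the Upper Bound

We assume the hypotheses of Theorem 1(b), take $n\ge6$, and fix any admissible input law. Define the log-amplitudes and their mean by
$$\ell^i_k=\log(1+|V^i_k|),\qquad\mu_i=\frac1n\sum_k\mathsf E\,\ell^i_k .$$

The proof has three steps.

*Step 1)* We couple each nonlinear step to a rotation by uniform phases, and find a segment in which $\mu_i$ grows little.

*Step 2)* We bound from below the entropy that uniform phases create in the amplitudes.

*Step 3)* We bound the information that crosses the segment found in Step 1.

### A. Step 1): A Segment of Slow Growth

The input may contain weak samples, so convergence to uniform phases at large amplitude is not enough. The next lemma holds at all amplitudes. It is proved in Appendix B.

**Lemma 4.** *(a) The output $U$ of a scalar nonlinear step with input $v\in\mathbb C$ can be coupled to a uniform phase $\theta$ so that $\mathsf E|U-(1+|v|)e^{j\theta}|\le e^c$.*

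*(b) A vector nonlinear step with random input $V$ and output $U$ satisfies $I(V;U\mid\lfloor|V|\rfloor)\le cn$.*

Apply part (a) independently to the samples of segment $i+1$. This gives i.i.d. uniform phases $\theta_l$, independent of $(X,V^i)$. Put
$$\tilde V_k=\sum_lr_{kl}\,e^{\ell^i_l+j\theta_l}.$$
By Lemma 1,
$$\mathsf E\bigl[\,|\tilde V_k-V^{i+1}_k|\bigm|X,V^i\bigr]\le e^c. \tag{6}$$
Since $|\tilde V_k|\le(1+|V^{i+1}_k|)(1+|\tilde V_k-V^{i+1}_k|)$, Jensen's inequality gives
$$\mathsf E\bigl[(\log|\tilde V_k|-\ell^{i+1}_k)^+\bigm|X,V^i\bigr]\le c. \tag{7}$$

Now fix $V^i$ and all phases except $\theta_l$. For some constant $w$,
$$|\tilde V_k|=|r_{kl}|e^{\ell^i_l}|e^{j\theta_l}+w|\ge|r_{kl}|e^{\ell^i_l}|\sin(\theta_l-\angle w)|.$$
The mean of $-\log|\sin\theta|$ is $\log2$. Together with (7), this gives, for all $k$ and $l$,
$$\mathsf E\bigl[(\ell^i_l+\log|r_{kl}|-\ell^{i+1}_k)^+\bigm|X,V^i\bigr]\le c. \tag{8}$$

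**Lemma 5.** *There is an $i\le m-2$ with $\mu_{i+1}-\mu_i\le c_0\tau e^\rho+c$.*

*Proof.* Let $t=\lfloor(m-1)/2\rfloor$, so that $t\ge m/4$. We compare $\mu_{2t}$ with $\mu_t$.

Fix $k$ and $l$, and put $p=\langle k-l\rangle$. Divide a shortest arc from $l$ to $k$ into $t$ jumps of lengths $0\le p_1,\dots,p_t\le1+p/t$. With $0^0=1$,
$$\prod_ap_a!\le(1+p/t)^p\le(p/t)^pe^t.$$
Apply (8) and Lemma 1 to each jump, and use $t\tau\ge B/4$. This yields
$$\mathsf E[\ell^t_k\mid X]\ge\ell^0_l-p\log(4p/B)-cm. \tag{9}$$

In the other direction, Lemma 2 with $e^\nu=1+p/B$ gives
$$\log|(\mathbb M_{2t})_{kl}|\le2B+2p-p\log(1+p/B). \tag{10}$$
We split the sum $(\mathbb M_{2t}X)_k$ at the distance $p_0=e^3Be^\rho$.

There are at most $2p_0+1$ terms with $p\le p_0$. By (9), (10) and $B\le m$, each has modulus at most
$$\exp\bigl(\mathsf E[\ell^t_k\mid X]+4p_0+cm\bigr).$$

For $p>p_0$ we have $\log(1+p/B)\ge\rho+3$ and $p\rho\ge\lambda$. Hence $|(\mathbb M_{2t})_{kl}|\le e^{2B-\lambda-p}$. Let $F_k$ be the sum of the moduli of these distant terms and of $Z^{2t}_k$. The power constraint and (3) give
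$$\frac1n\sum_k\mathsf EF_k\le3e^{2B-\lambda}\sqrt{me^\lambda}+\sqrt m\le e^{c_0m}.$$

Using $1+x+y\le(1+x)(1+y)$ for $x,y\ge0$, we obtain
$$\ell^{2t}_k\le\mathsf E[\ell^t_k\mid X]+4p_0+cm+\log(2p_0+2)+\log(1+F_k).$$
Averaging and Jensen's inequality give $\mu_{2t}-\mu_t\le5p_0+cm$. Some $i$ with $t\le i<2t$ has an increment at most $(5p_0+cm)/t$. Since $p_0/m=e^3\tau e^\rho$, the lemma follows. ∎

### B. Step 2): The Entropy Created by One Segment

Let $\mathcal K=\{k:1\le\langle k\rangle\le\lfloor n/2\rfloor-1\}$. Each $k\in\mathcal K$ has two neighbors $k^-$ and $k^+$, with $\langle k^\pm\rangle=\langle k\rangle\pm1$.

**Lemma 6.** *Let $a_l>0$ be arbitrary, let $u_l=a_le^{j\theta_l}$ with i.i.d. uniform phases, and let $y=\mathsf Ru$. Then*
$$H(\lfloor|y|\rfloor)\ge\sum_{k\in\mathcal K}\Bigl(\log\frac{\tau a_ka_{k^-}}8-\mathsf E\log|y_k|\Bigr).$$

An expansion in $\tau$ does not prove this directly, because neighboring amplitudes may differ by factors much larger than $1/\tau$. We use convexity to reduce all amplitude profiles to one for which the expansion is valid.

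*Proof.* We have $\partial|y_k|^2/\partial\theta_l=jT_{kl}$, where
$$T_{kl}=y_k^*r_{kl}u_l-y_kr_{kl}^*u_l^* .$$
Let $\mathsf T=(T_{kl})_{k,l\in\mathcal K}$. We first prove
$$\mathsf E\log|\det\mathsf T|\ge\sum_{k\in\mathcal K}\log\frac{\tau a_ka_{k^-}}4 . \tag{11}$$

*Reduction to a holomorphic polynomial.* Call $l$ even or odd according to the parity of $\langle l\rangle$. Put $z_l=u_l$ for even $l$ and $z_l=u_l^*$ for odd $l$. The $z_l$ again have moduli $a_l$ and i.i.d. uniform phases. Define
$$f_k=\sum_{l\text{ even}}r_{kl}z_l,\qquad g_k=\sum_{l\text{ odd}}r^*_{kl}z_l,\qquad
G_{kl}=\begin{cases}g_kr_{kl},&l\text{ even},\\-f_kr_{kl}^*,&l\text{ odd}.\end{cases}$$

Multiply every even $u_l$ by the same $\zeta$, with $|\zeta|=1$. This preserves the law of $u$. It replaces $y_k$ by $\zeta f_k+g_k^*$ and $y_k^*$ by $\zeta^{-1}f_k^*+g_k$. Each $T_{kl}$ becomes a combination of $\zeta^{-1}$, $1$ and $\zeta$, in which the coefficient of $\zeta$ is $G_{kl}z_l$.

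The coefficient of $\zeta^{|\mathcal K|}$ in $\det\mathsf T$ is therefore the polynomial
$$Q(z)=\det(G_{kl})_{k,l\in\mathcal K}\,\prod_{l\in\mathcal K}z_l .$$
By (F3), $\mathsf E\log|\det\mathsf T|\ge\mathsf E\log|Q(z)|$.

*One profile.* Suppose that $|z_l|=b_l:=4^{-\langle l\rangle}$. Write $\mathsf R=\mathsf I+j\tau(\mathsf S+\mathsf S^{-1})+(r'_{kl})$. Since $b_l/b_k\le4^{\langle k-l\rangle}$ and $\tau\le1/100$,
$$\sum_l|r'_{kl}|\max(1,b_l/b_k)\le e^{8\tau}-1-8\tau\le\tau/3 .$$
For even $k\in\mathcal K$, it follows that
$$|f_k|\le\Bigl(1+\frac\tau3\Bigr)b_k,\qquad
|g_k+j\tau z_{k^-}|\le\Bigl(\frac\tau4+\frac\tau3\Bigr)b_k,\qquad|g_k|\le5\tau b_k .$$
Separating the even and odd columns,
$$\sum_l|G_{kl}+j\tau z_{k^-}\delta_{kl}|
\le\Bigl[\frac\tau4+\frac\tau3+5\tau\cdot\frac\tau3+\Bigl(1+\frac\tau3\Bigr)\Bigl(2\tau+\frac\tau3\Bigr)\Bigr]b_k\le3\tau b_k .$$
For odd $k$ the same estimates hold with $g_k$ and $-f_k$ interchanged.

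As $|\tau z_{k^-}|=4\tau b_k$, dividing row $k$ by $-j\tau z_{k^-}$ gives
$$Q(z)=\det(\mathsf I+\mathsf N(z))\prod_{k\in\mathcal K}(-j\tau z_kz_{k^-}).$$
The matrix $\mathsf N$ is holomorphic where no coordinate vanishes. On the torus $|z_l|=b_l$, its absolute row sums are at most $3/4$. So are the moduli of its eigenvalues, and hence $|\det(\mathsf I+\mathsf N)|\ge4^{-|\mathcal K|}$ there.

*All profiles.* Let $\Gamma(\alpha)$ be the mean of $\log|\det(\mathsf I+\mathsf N)|$ over the torus $|z_l|=e^{\alpha_l}$. It differs from the Ronkin function of $Q$ by an affine function, so it is convex by (F4).

On a product of thin annuli around the torus $|z_l|=b_l$, the series $\sum_{p\ge1}(-1)^{p+1}\mathrm{tr}(\mathsf N^p)/p$ is a holomorphic logarithm of $\det(\mathsf I+\mathsf N)$. Its mean over any torus in this product equals its constant Laurent coefficient. Thus $\Gamma$ is constant near $\alpha=\log b$.

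By convexity, that point is a global minimizer. Therefore $\Gamma\ge-|\mathcal K|\log4$ everywhere, which proves (11).

*From the Jacobian to entropy.* Fix the phases outside $\mathcal K$. The map $(\theta_l)_{l\in\mathcal K}\mapsto(|y_k|)_{k\in\mathcal K}$ is Lipschitz, with Jacobian
$$J=\frac{|\det\mathsf T|}{\prod_{k\in\mathcal K}2|y_k|}$$
almost everywhere. A regular preimage of a point is a non-singular solution of $2|\mathcal K|$ quadratic equations in $2|\mathcal K|$ real unknowns. These equations prescribe $|u_k|^2$ and $|y_k|^2$ for $k\in\mathcal K$. By Bézout's theorem, there are at most $4^{|\mathcal K|}$ such solutions.

Let $\Xi=(\lfloor|y_k|\rfloor)_{k\in\mathcal K}$, with probability mass function $p_\Xi$. Apply the area formula to a unit cube and average over the remaining phases. For every value $x$,
$$\mathsf E[J\,\mathbf 1\{\Xi=x\}]\le\bigl(4/(2\pi)\bigr)^{|\mathcal K|}\le1 .$$
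Hence $\mathsf E[Jp_\Xi(\Xi)]\le1$, and Jensen's inequality gives $H(\Xi)\ge\mathsf E\log J$. The lemma follows from (11). ∎

### C. Step 3): Proof of Theorem 1(b)

Take $i$ from Lemma 5, and put $\Delta=\mu_{i+1}-\mu_i$ and $A=\lfloor|V^{i+1}|\rfloor$. Segment $i+2$ exists, and
$$X\to V^i\to V^{i+1}\to U^{i+2}\to Y$$
is a Markov chain. By Lemma 4(b),
$$I(X;Y)\le I(V^i;A)+I(V^{i+1};U^{i+2}\mid A)\le H(A)-H(A\mid V^i)+cn. \tag{12}$$
By (3), every single log-amplitude has mean at most $\log(1+\sqrt{n(\mathcal P+m)})$. This is $o(n)$, uniformly over the input laws.

*Conditional entropy.* Let $\tilde A=\lfloor|\tilde V|\rfloor$. By (6) and (F1), $H(\tilde A-A)\le cn$, so
$$H(A\mid V^i)\ge H(\tilde A\mid V^i)-cn .$$
Apply Lemma 6 given $V^i$, with $a_l=e^{\ell^i_l}$, and use (7). In the sum $\sum_{k\in\mathcal K}(\ell^i_k+\ell^i_{k^-})$, all but at most four samples occur twice. Therefore
$$H(A\mid V^i)\ge n\Bigl(2\mu_i-\mu_{i+1}-\log\frac1\tau-c\Bigr)-o(n). \tag{13}$$

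*Output entropy.* By (8) and Lemma 1,
$$\mathsf E(\ell^i_k-\ell^{i+1}_k)^+\le c,\qquad\mathsf E(\ell^i_k-\ell^{i+1}_{k+1})^+\le\log\frac1\tau+c .$$
Compare both $\ell^{i+1}_k$ and $\ell^{i+1}_{k+1}$ with $\ell^i_k$, and use $|x|=x+2(-x)^+$. This gives
$$\frac1n\sum_k\mathsf E|\ell^{i+1}_{k+1}-\ell^{i+1}_k|\le2\Delta+2\log\frac1\tau+c .$$

Let $\Lambda_k=\lfloor\ell^{i+1}_k\rfloor$. Describe this sequence by its first entry and its successive differences. By (F1) and concavity, its entropy is at most
$$n\log\Bigl(2\Delta^++2\log\frac1\tau+c\Bigr)+2n+o(n)
\le n\Bigl(\log\log\frac1\tau+\Delta^++c\Bigr)+o(n).$$
Given $\Lambda_k$, the integer $A_k$ takes at most $e^{\Lambda_k+1}$ values. Hence
$$H(A)\le n\Bigl(\mu_{i+1}+\log\log\frac1\tau+\Delta^++c\Bigr)+o(n). \tag{14}$$

Substituting (13) and (14) into (12),
$$\frac1nI(X;Y)\le\log\frac1\tau+\log\log\frac1\tau+3\Delta^++c+o(1).$$
Lemma 5 bounds $\Delta^+$ independently of $n$ and of the input law. This proves Theorem 1(b). ∎

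### D. Proof of Corollary 1

For fixed $m$ and $\tau$, (1) gives $\rho\sim\log\lambda$ and $\tau e^\rho=\lambda/(m\rho)$. The first statement follows from Theorem 1.

For fixed $B$, Theorem 1(a) applies to every $m$ once $\lambda$ is large. The choice $m=\lceil Be^\rho\rceil$ gives $e^{-\rho}/2\le\tau\le e^{-\rho}$, and is admissible in Theorem 1(b) for large $\lambda$. Hence
$$\rho-18\le\inf_m\mathcal C\le\rho+\log\rho+c=\log(\lambda/B)+c ,$$
which proves the second statement.

For fixed $\tau$, the two bounds show that $\mathcal C$ is bounded exactly when $\rho$ is. Since $\rho e^\rho=\lambda/(m\tau)$, this happens exactly when $\lambda/m$ is bounded. ∎

*Remark 2 (Refining a fixed fiber).* If a fiber with fixed non-zero total nonlinearity and fixed total noise is divided into $m$ segments, then $\kappa\propto m^{-2}$ and $c=O(\log m)$. The same proof gives $\inf_m\mathcal C=\Theta(\log\log\mathrm{SNR})$, but does not identify the leading constant.

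## VI. Review of Related Work

The model, its uniform-phase limit and the use of energy to carry information come from [1]. Kramer, Yousefi and Kschischang [2] proved the upper bound $\log(1+\mathrm{SNR})$ for lossless split-step cascades.

Keykhosravi, Agrell and Durisi [3] obtained a lower bound from Gaussian inputs for quadratic dispersion. For each fixed $m$ it saturates, at a level of $\frac12\log m$ plus a constant. Sefidgaran and Yousefi [4] give a lower bound with pre-log $\frac12$ when $n$ is fixed and $m$ grows sufficiently fast with the SNR. Neither result gives unbounded capacity with $m$ fixed and $n\to\infty$, and we know of no earlier result that does so for a fully dispersive nonlinear model.

The closest analogue is due to Koch and Lapidoth [5]. They study causal multipath fading with independent path gains, and show that the capacity is unbounded when the path variances decay faster than exponentially. The idea that the tail of the impulse response governs saturation, and the use of power-dependent guard intervals, come from their work. Their $\log\log\mathrm{SNR}$ measures the information in a faded amplitude. Ours is the ratio of $\frac12\log\mathrm{SNR}$ to a guard length, and Theorem 2(b) far exceeds their double-logarithmic upper bound. The entries of $\mathbb M_m$ are dependent and depend on the input, so their bounds do not apply here.

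Lemma 2 is the exponential conjugation argument of Combes and Thomas [6], and gives a propagation bound of Lieb–Robinson type [7]. Passing to an extreme coefficient in Lemma 6 is in the spirit of Herman's subharmonicity method [8]. That a Ronkin function is affine where its polynomial has no zeros is standard [9]. Koliander et al. [10] used Bézout's theorem and expected log-Jacobians to bound entropies in block-fading channels. To our knowledge, the even–odd reduction and the resulting inequality (11), uniform in dimension and amplitudes, are new.

## VII. Conclusions

Infinite dimension does not force the capacity of the split-step model to saturate. With three-point dispersion of fixed total size, energy detection of separated pulses achieves $(1-o(1))\log\log\mathrm{SNR}$ for every nonlinearity and step size. Under the assumptions of Corollary 1, no larger leading term holds uniformly in the number of segments. Suitable lossy filters exceed any prescribed sub-logarithmic growth.

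For a fixed number of segments in the three-point model, our bounds leave a gap between $\log\log\mathrm{SNR}$ and $\log\mathrm{SNR}/\log\log\mathrm{SNR}$. We have not determined the exact order in that case.

## Appendix A: Proof of Lemma 1

The exponential series gives $\sum_l|r_{kl}|\le e^{2\tau}\le2$.

The entry $((\mathsf S+\mathsf S^{-1})^t)_{kl}$ counts walks of length $t$ from $l$ to $k$. There is none for $t<p$ and at least one for $t=p$. For $t>p$, such a walk makes at least $p$ steps in one direction, so there are at most $2\binom tp2^{t-p}$ of them. Thus
$$|r_{kl}|\ge\frac{\tau^p}{p!}\bigl(1-2(e^{2\tau}-1)\bigr)\ge\frac{\tau^p}{2\,p!}.\qquad∎$$

## Appendix B: Proof of Lemma 4

We drop the segment and sample indices, and isolate one Gaussian variable that affects the phase but not the modulus of $U$.

The bridge $b_l=W_l-(l/L)W_L$ is independent of $W_L$ and satisfies $\mathsf E|b_l|^2\le1/4$. Its average $\frac1L\sum_lb_l$ has variance $\sigma^2=(1-L^{-2})/12\ge1/16$. Write this average as $\sigma G$, with $G\sim\mathcal N_{\mathbb C}(0,1)$.

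Decompose $W_l=\beta_lG+W_l'$, where $W'$ is independent of $G$. The coefficients $\beta_l=\mathsf E\,b_lG^*$ are real, and
$$|\beta_l|\le\tfrac12,\qquad\beta_L=0,\qquad\frac1L\sum_l\beta_l=\sigma .$$
Put
$$\beta=\frac1L\sum_l\beta_l^2\in\Bigl[\frac1{16},\frac14\Bigr],\qquad\omega'=\frac1L\sum_l\beta_lW_l',\qquad\omega=\sigma v+\omega' .$$
Note that $\mathsf E|\omega'|\le1/2$.

Given $W'$, the modulus $|U|=|v+W_L|$ is fixed, and $\angle U$ equals $\pm\kappa\beta|G+\omega/\beta|^2$ plus a constant. The characteristic function of the non-central chi-square law gives, for integers $p$,
$$\bigl|\mathsf E[e^{jp\angle U}\mid W']\bigr|^2=\frac1{1+p^2\kappa^2\beta^2}\exp\Bigl(-\frac{2p^2\kappa^2|\omega|^2}{1+p^2\kappa^2\beta^2}\Bigr).$$

Let $\chi^2$ be the chi-square divergence of the conditional law of $\angle U$ from the uniform law. By Parseval's identity, it is the sum of these terms over $p\ne0$. With $\tilde\kappa=\kappa^2/(1+\kappa^2)$, we obtain
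$$\chi^2\le\frac{16\pi}\kappa e^{-2\tilde\kappa|\omega|^2}. \tag{15}$$

*(a)* Given $W'$, couple $\angle U$ maximally to a uniform $\theta$. They differ with conditional probability at most $\chi/2$. Hence
$$\mathsf E|U-(1+|v|)e^{j\theta}|\le\mathsf E[\,|U|\chi]+2 .$$
Now use $|U|\le4|\omega|+4|\omega'|+|W_L|$ and $xe^{-\tilde\kappa x^2}\le\tilde\kappa^{-1/2}$. By (15), the right side is at most
$$\sqrt{16\pi/\kappa}\,\bigl(4\tilde\kappa^{-1/2}+3\bigr)+2\le e^c .$$

*(b)* Relative entropy is at most $\log(1+\chi^2)$. So, for each $v$,
$$h(\angle U\mid|U|)\ge h(\angle U\mid W')\ge\log2\pi-\log(1+16\pi/\kappa).$$

The density of $|U|$ is $2xe^{-x^2-|v|^2}I_0(2x|v|)$. It is at most $2$: use $I_0(t)\le e^t\min(1,t^{-1/2})$, and treat $x\le2|v|$ and $x>2|v|$ separately. Thus $h(|U|)\ge-\log2$. The samples are independent given $V$, so the polar coordinates of the output vector have conditional entropy at least $-cn$.

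On the other hand, $\mathsf E(|U_k|-\lfloor|V_k|\rfloor)^2\le4$ and the phases lie in $[0,2\pi)$. Given $\lfloor|V|\rfloor$, the same coordinates therefore have entropy at most $c_0n$. Subtracting proves (b). ∎
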